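# Two sharp lower bounds for weak constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the room left for improving the Constant Positive Generator (CPG) constraint qualification. The limit of any improvement is the Cone-Continuity Property (CCP), the weakest condition under which approximate-KKT points are KKT points for every objective. We prove that CPG and CCP are equivalent in generic $C^\infty$ families of problems with $n$ variables and at most $2n+2$ parameters. For problems with at least two inequalities and at most $n-2$ equalities, we find the exact number of parameters at which the Mangasarian–Fromovitz condition (MFCQ), CPG and CCP separate persistently at nonisolated feasible points. With more constraints than variables, CPG separates from MFCQ at $n+2$ parameters, and CCP separates from CPG at $2n+3$. With a fixed number $q\le n$ of constraints, CPG never separates from MFCQ, and CCP needs asymptotically $n^5/120$ parameters. We also prove a lower bound on the degree. For quadratic constraints, convex or not, CCP implies a local error bound, so the known cubic counterexample under CPG has the least possible degree.

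## 1 Introduction

We study the constraints of the problem

$$
\begin{aligned}
\min\quad & f_0(x)\\
\text{s.t.}\quad & f_i(x)=0,\ i\in\mathcal I=\{1,\dots,m\},\\
& f_j(x)\le 0,\ j=m+1,\dots,m+p,
\end{aligned}
\tag{NOP}
$$

with functions of class at least $C^1$ on $\mathbb R^n$. We write $q=m+p$ for the number of constraints and $F$ for the feasible set. Fix $x\in F$, and let $\mathcal A(x)$ index the inequalities active at $x$. For index sets $I$ and $J$ put

$$
\operatorname{span}_+(I,J;y)=\Big\{\sum_{i\in I}\lambda_i\nabla f_i(y)+\sum_{j\in J}\mu_j\nabla f_j(y)\ \Big|\ \mu\ge0\Big\},
\qquad K(y)=\operatorname{span}_+(\mathcal I,\mathcal A(x);y).
$$

The Karush–Kuhn–Tucker (KKT) condition reads $-\nabla f_0(x)\in K(x)$. Many algorithms deliver only the approximate-KKT (AKKT) condition, which says that $-\nabla f_0(x)$ is a limit of vectors $\xi^\nu\in K(y^\nu)$ with $y^\nu\to x$. A constraint qualification (CQ) is then used to pass to the limit.

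The classical choice is the Mangasarian–Fromovitz CQ (MFCQ), which requires that $0$ have only the trivial representation in $K(x)$. Andreani, Haeser, Schuverdt and Silva [3] relaxed it by separating the active inequalities into

$$
\mathcal J_-=\{j\in\mathcal A(x)\mid -\nabla f_j(x)\in K(x)\},\qquad \mathcal J_+=\mathcal A(x)\setminus\mathcal J_- .
$$

Let $E=\mathcal I\cup\mathcal J_-$. The span $S$ of the gradients $\nabla f_i(x)$, $i\in E$, is the *subspace component* of $K(x)$. We call $B\subset E$ a *basis* if the corresponding gradients form a basis of $S$.

**Definition 1.1.** *The point $x\in F$ satisfies*

1. *the* constant rank of the subspace component *condition (CRSC) [3] if $\{\nabla f_i(y)\}_{i\in E}$ has constant rank for $y$ near $x$;*
2. *the* constant positive generator *condition (CPG) [3] if there is a basis $B$ such that $K(y)\subset\operatorname{span}_+(B,\mathcal J_+;y)$ for all $y$ near $x$;*
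3. *the* cone-continuity property *(CCP) [4] if $y^\nu\to x$, $\xi^\nu\in K(y^\nu)$ and $\xi^\nu\to\xi$ imply $\xi\in K(x)$.*

It is known [3, 4] that

$$\text{MFCQ}\Rightarrow\text{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{CCP},$$

and that no arrow can be reversed. As Andreani, Martínez, Ramos and Silva [4] showed, the chain ends at CCP: if a limit $\xi$ lies outside $K(x)$, then $x$ is AKKT but not KKT for the objective $-\xi'y$. Thus every improvement of CPG that serves the same purpose lies between CPG and CCP.

Individual examples do not tell us how large these gaps are. A standard measure is the number of parameters that a family of problems needs in order to exhibit a phenomenon in a way that survives perturbation. Generic single problems have linearly independent active gradients [14], and generic one-parameter families were described by Jongen, Jonker and Twilt [11]. The closest work to ours is that of Hamada, Hayano and Teramoto [9, 10]. They classify generic families with up to four parameters and decide which of the linear independence, Mangasarian–Fromovitz, Abadie and Guignard CQs hold in each class. They do not treat the conditions of Definition 1.1.

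An *$r$-parameter family* is a map $f\in C^\infty(\mathbb R^n\times\mathbb R^r,\mathbb R^q)$, where $f(\cdot,t)$ gives the constraints of (NOP) for each $t$. We use the Whitney $C^\infty$ topology. A property is *generic* if it holds on a residual set of families. Residual sets are dense [8].

**Definition 1.2.** *Let P and Q be CQs. A family* exhibits Q without P *if, for some $t$, the system $f(\cdot,t)$ has a nonisolated feasible point where Q holds and P fails. The* threshold *of Q without P is $r^*\in\mathbb N\cup\{\infty\}$ if*

1. *for $r<r^*$, a generic $r$-parameter family does not exhibit Q without P;*
2. *for $r\ge r^*$, all $r$-parameter families in some nonempty open set do.*

We exclude isolated points because CRSC holds trivially when $S=\mathbb R^n$, for instance when a simplex shrinks to a point.

For $1\le a\le n$ and $\ell=n-a$, let

$$
T(a)=\binom{\ell+5}{5}+a\binom{\ell+3}{3}+\ell\binom{a+1}{2}-\ell+1. \tag{1}
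$$

Our first result is that, for $p\ge2$ and $m\le n-2$, the thresholds are those of Table 1.

| | $q\le n$ | $q\ge n+1$ |
|---|---|---|
| CRSC without MFCQ | $\infty$ | $\infty$ |
| CPG without MFCQ | $\infty$ | $n+2$ |
| CCP without MFCQ | $T(q-1)$ | $n+2$ |
| CCP without CPG | $T(q-1)$ | $2n+3$ |

*Table 1: Thresholds for $p\ge 2$ and $m\le n-2$.*

In particular, when $q\ge n+1$ there is a range $n+2\le r\le 2n+2$ in which CPG is a persistent improvement on MFCQ and generically cannot be improved. For fixed $q$ we have $T(q-1)\sim n^5/120$. For two inequalities in ten variables, the threshold is already $2223$.

Problems with algebraic structure need not be generic, so we also measure degeneracy by the degree. A cubic example in [3] shows that CPG does not imply an error bound. Our second result is that no quadratic example exists, even under CCP. For differentiable convex inequalities, Li [12] proved that Abadie's CQ on the feasible set characterizes local error bounds. We assume no convexity and impose CCP at a single point. The result also covers systems that violate the constrained CRSC condition of Andreani, da Rosa and Secchin [1], a recent weakening of CRSC that ensures an error bound.

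Both results come from a monotonicity property implied by CCP, which is proved in Section 2. Section 3 derives the lower bounds of Table 1, and Section 4 constructs families that attain them. Section 5 deals with quadratic constraints.

## 2 The subspace component under cone continuity

Throughout this section $x\in F$ is fixed, $k=\dim S$, and $c=|E|-k$. We begin with some linear algebra, most of which is in [3].

**Lemma 2.1.**

1. *There is $\bar\lambda\in\mathbb R^E$, positive on $\mathcal J_-$, with $\sum_{i\in E}\bar\lambda_i\nabla f_i(x)=0$. Moreover, $S=\operatorname{span}_+(\mathcal I,\mathcal J_-;x)$.*
2. *There is $d\in S^\perp$ with $\nabla f_j(x)'d>0$ for all $j\in\mathcal J_+$.*
3. *MFCQ holds if and only if $c=0$.*
4. *If $x$ is not isolated in $F$, then $k<n$.*

*Proof.* An active inequality belongs to $\mathcal J_-$ exactly when it has a positive coefficient in some representation of $0$ in $K(x)$. Adding one such representation for each $j\in\mathcal J_-$ gives $\bar\lambda$. Adding a large multiple of $\bar\lambda$ to the coefficients of a vector of $S$ makes them nonnegative on $\mathcal J_-$. This proves item 1.

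It follows that no nontrivial nonnegative combination of the gradients indexed by $\mathcal J_+$ lies in $S$. Gordan's theorem, applied to their projections on $S^\perp$, gives item 2.

MFCQ means that $\mathcal J_-=\emptyset$ and that the equality gradients are independent. By item 1 this is equivalent to $c=0$. Finally, a limit of unit secant directions of $F$ at $x$ belongs to the polar of $K(x)$, hence to $S^\perp$. □

MFCQ and the conditions of Definition 1.1 are invariant under local $C^1$ changes of variables. Indeed, such a change multiplies all gradients at $y$ by one invertible matrix that depends continuously on $y$.

Given a basis $B$, take local coordinates $y=(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$, centered at $x$, with $u=f_B=(f_i)_{i\in B}$. In these coordinates

$$S=\mathbb R^k\times\{0\},\qquad K(0)=\mathbb R^k\times C,$$

where $C$ is the cone generated by $\nabla_wf_j(0)$, $j\in\mathcal J_+$. By Lemma 2.1 there is $d\in\mathbb R^{n-k}$ such that

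$$d'\xi>0\quad\text{for all }\xi\in C\setminus\{0\}. \tag{2}$$

In [3], Abadie's CQ is deduced from CPG by showing that the constraints are monotone along suitable arcs. Under CCP, certain combinations of the constraints are monotone along every direction close to $d$.

**Lemma 2.2.** *Assume CCP. There are $c$ functions, obtained from $(f_i)_{i\in E\setminus B}$ by an invertible linear transformation, such that each of them, say $g$, satisfies*

$$\operatorname{dist}(\nabla_wg(y),C)=o(\|\nabla_wg(y)\|)\quad\text{as }y\to0. \tag{3}$$

*For every $d$ satisfying (2) there is $\gamma>0$ such that*

$$e'\nabla_wg(y)\ge\gamma\|\nabla_wg(y)\|\quad\text{for all $y$ near $0$ and all $e$ near $d$}. \tag{4}$$

*If $E\setminus B=\{i\}$ with $i\in\mathcal J_-$, we may take $g=f_i$. If $\mathcal J_-$ or $\mathcal J_+$ is empty, then CRSC holds.*

*Proof.* Let $R$ be the space of all $\lambda\in\mathbb R^E$ with $\sum_{i\in E}\lambda_i\nabla f_i(0)=0$. The projection $\lambda\mapsto\lambda_{E\setminus B}$ maps $R$ isomorphically onto $\mathbb R^c$. The elements of $R$ that are positive on $\mathcal J_-$ form a nonempty open subset $R_+$, which therefore contains a basis of $R$. For each $\lambda$ in such a basis put

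$$g=\sum_{i\in E\setminus B}\lambda_if_i.$$

If $E\setminus B=\{i\}\subset\mathcal J_-$, we can normalize $\lambda_i=1$.

Since $f_i=u_i$ for $i\in B$, we have

$$
(0,\nabla_wg(y))=\sum_{i\in E\setminus B}\lambda_i\nabla f_i(y)-\sum_{i\in B}\frac{\partial g}{\partial u_i}(y)\,\nabla f_i(y). \tag{5}
$$

As $y\to0$, the coefficient $-\partial g/\partial u_i(y)$ tends to $\lambda_i$. Hence, for $y$ near $0$, all coefficients in (5) with indexes in $\mathcal J_-$ are positive, and $(0,\nabla_wg(y))\in K(y)$.

By CCP, every limit of the unit vectors $\nabla_wg(y)/\|\nabla_wg(y)\|$ as $y\to0$ lies in $C$. This is (3). Inequality (4) follows because $d'\xi$ is bounded below by a positive constant on the unit vectors of $C$.

If $\mathcal J_+=\emptyset$, then $C=\{0\}$. If $\mathcal J_-=\emptyset$, then $-\lambda\in R_+$ as well, so every such limit lies in $C\cap(-C)=\{0\}$. In both cases no limit of unit vectors can exist, so $\nabla_wg=0$ near $0$. Then $f_E$ depends only on $u$, and CRSC holds. □

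For the rest of this section the constraints are $C^\infty$, CCP holds and CRSC fails. In particular, $c\ge1$ and both $\mathcal J_-$ and $\mathcal J_+$ are nonempty.

Choose $B'\subset\mathcal J_+$ so that $B\cup B'$ indexes a basis of the span of all active gradients. Put

$$b=|B'|\ge1,\qquad a=k+b\le\min\{q-1,n\},\qquad \ell=n-a.$$

Complete $u=f_B$ and $z=f_{B'}$ to local coordinates $(u,z,v)$, where $v$ consists of $\ell$ of the original variables, translated to vanish at $x$. We call these coordinates *adapted*, and we use Lemma 2.2 with $w=(z,v)$.

**Definition 2.1.** *Give weight $2$ to each component of $u$ and $z$, and weight $1$ to each component of $v$. The set $M=M(k,b,\ell)$ consists of all monomials of weight at most $5$, except the nonconstant monomials in $u$ alone.*

Counting the monomials by their degree in $(u,z)$ gives

$$
|M|=\binom{\ell+5}{5}+a\binom{\ell+3}{3}+(\ell+1)\binom{a+1}{2}-\binom{k+2}{2}+1. \tag{6}
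$$

Thus $T(a)=|M(a-1,1,\ell)|-\ell$. The next lemma is the source of the exponent five.

**Lemma 2.3.** *In adapted coordinates, no monomial of $M$ occurs in the Taylor series at $0$ of any $f_i$, $i\in E\setminus B$.*

*Proof.* It suffices to treat each function $g$ of Lemma 2.2. Since $C\subset\mathbb R^b\times\{0\}$, we may take $d=(d_z,0)$ in (2). Put $h=d_z'\nabla_zg$. By (4) and (3),

$$h\ge\gamma\|\nabla_wg\|\ge0,\qquad \|\nabla_vg\|=o(h). \tag{7}$$

We have $g(0)=0$, and $h(0)=0$ because $\nabla g(0)\in S$. As $h$ is nonnegative, $h=O(\|y\|^2)$. By (7), $\nabla_wg=O(\|y\|^2)$, so $g$ has no monomial of degree at most two that contains $z$ or $v$. This settles the monomials of $M$ that do not contain $v$.

Next, (7) gives $\nabla_vg=o(\|y\|^2)$, so no cubic monomial of $g$ contains $v$. The quadratic part of $h$ is therefore independent of $v$. In particular $h(0,0,v)=O(\|v\|^3)$, and nonnegativity improves this to $O(\|v\|^4)$. We conclude that $h$ has no monomial of weight less than four.

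Fix $(u,z,v)$ and let $y(s)=(s^2u,s^2z,sv)$. Then $h(y(s))=O(s^4)$, and (7) yields $\nabla_vg(y(s))=o(s^4)$. Since $(u,z,v)$ is arbitrary, no $\partial g/\partial v_j$ has a monomial of weight at most four. Equivalently, $g$ has no monomial of weight at most five that contains $v$. □

In the least degenerate cases, CCP forces CPG. When $c=1$, Lemma 2.1 allows us to take $B=E\setminus\{i\}$ with $i\in\mathcal J_-$, and we always do so. We then write $g=f_i$ and denote by $H_j$ the Hessian of $\partial g/\partial z_j$ at $0$, in adapted coordinates.

**Lemma 2.4.** *Suppose that $c=1$ and $\ell=0$. Then CPG holds in each of the following cases:*

1. *$b=1$;*
2. *$b=|\mathcal J_+|=2$ and $\det H_1\det H_2\ne0$.*

*Proof.* Since $\ell=0$, CPG holds with the basis $B$ as soon as $\nabla_zg\ge0$ near $0$. In the first case $C=\mathbb R_+$, and this follows from (3).

In the second case $C=\mathbb R^2_+$. By Lemma 2.3,

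$$\partial g/\partial z_j(y)=\tfrac12y'H_jy+O(\|y\|^3).$$

By (3), the negative part of this function is $o(\|y\|^2)$. Hence $H_j$ is positive semidefinite. Being nonsingular, it is positive definite, and $\partial g/\partial z_j\ge0$ near $0$. □

## 3 Lower bounds on the number of parameters

Let $\mathcal P_N$ be the space of $q$-tuples of polynomials of degree at most $N$ in $n$ variables. For a family $f$, let $j^Nf(x,t)\in\mathcal P_N$ be the Taylor polynomial at $0$ of $y\mapsto f(x+y,t)$. We use the following consequence of Thom's transversality theorem [8, Chapter II, Theorem 4.9].

> If $Z\subset\mathcal P_N$ is a finite union of submanifolds of codimension greater than $n+r$, then a generic $r$-parameter family satisfies $j^Nf(x,t)\notin Z$ for all $(x,t)$.

The theorem applies because the projection from the full jet space in $(x,t)$ onto $\mathcal P_N$ is a submersion. We also use two facts about real algebraic sets [7]. Such a set is a finite union of submanifolds of at most its dimension, and a proper algebraic subset of an irreducible one has smaller dimension.

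The first lemma uses a classical argument for infinite codimension, which goes back to Tougeron [15].

**Lemma 3.1.** *For every $r$, a generic $r$-parameter family has the following property. There are no point $(x,t)$ and set $G$ of at most $n$ indexes such that the gradients $\nabla_y f_i(y,t)$, $i\in G$, are linearly dependent for all $y$ near $x$.*

*Proof.* Fix $G=\{i_1,\dots,i_e\}$ and let $\Delta=\det(\partial P_{i_s}/\partial y_j)_{s,j\le e}$. Let $Z_N\subset\mathcal P_N$ be the algebraic set on which all coefficients of $\Delta$ of degree less than $N$ vanish. At a point as in the statement, $j^Nf(x,t)\in Z_N$ for every $N$. So it suffices to show that the codimension of $Z_N$ is unbounded.

Let $N'=eN+1$ and let $\pi:\mathcal P_{N'}\to\mathcal P_N$ be the truncation. Then $Z_{N'}\subset\pi^{-1}(Z_N)$. Take an irreducible component $Y$ of $Z_N$ and an element $P\in Y$. Add $y_s^{N+1}$ to $P_{i_s}$ for $s=1,\dots,e$. The new determinant has leading part $(N+1)^e(y_1\cdots y_e)^N$, of degree less than $N'$. Thus the irreducible set $\pi^{-1}(Y)$ is not contained in $Z_{N'}$. This holds for every $Y$, so $\operatorname{codim}Z_{N'}>\operatorname{codim}Z_N$. □

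We now count the equations given by Lemma 2.3. Fix $N\ge5$, disjoint sets $B,B'$ of constraint indexes, and a set $D$ of $n-|B|-|B'|$ variables. Let $U\subset\mathcal P_N$ be the open set on which

$$\chi=\big(P_B-P_B(0),\ P_{B'}-P_{B'}(0),\ y_D\big)$$

has a nonsingular Jacobian at $0$. For $i\notin B\cup B'$ and a monomial $\alpha$ of degree at most $N$, let $\theta_{i,\alpha}(P)$ be the Taylor coefficient of $\alpha$ in $P_i\circ\chi^{-1}$.

These functions are smooth on $U$. For fixed $P_{B\cup B'}$, the map $P_i\mapsto(\theta_{i,\alpha})_\alpha$ is a linear isomorphism. Hence the coefficients of $P_{B\cup B'}$ and the $\theta_{i,\alpha}$ together form a coordinate system on $U$.

Consider a feasible point where CCP holds and CRSC fails. By Lemma 2.3, its jet lies in one of finitely many sets of the form

$$
\{P\in U\mid P_i(0)=0\ \ (i\in B\cup\mathcal J_+),\quad \theta_{i,\alpha}(P)=0\ \ (i\in E\setminus B,\ \alpha\in M)\}. \tag{8}
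$$

Each equation sets a different coordinate to zero. So (8) is a submanifold of codimension $n+\delta$, where

$$\delta=(|\mathcal J_+|-b)+c\,|M(k,b,\ell)|-\ell. \tag{9}$$

A generic family with fewer than $\delta$ parameters avoids it.

**Theorem 3.2.** *Let $q\ge2$. In a generic $r$-parameter family, the following statements hold for every parameter value and every feasible point $x$.*

1. *If $x$ is not isolated, CRSC implies MFCQ.*
2. *If $q\le n$, CPG implies MFCQ.*
3. *If $r<T(\min\{q-1,n\})$, CCP implies CRSC.*
4. *If $r\le2n+2$, CCP implies CPG.*

*Proof.* 1. Suppose that CRSC holds and MFCQ fails. By Lemma 2.1, $k<n$ and there is $i\in E\setminus B$. The $k+1\le n$ gradients indexed by $B\cup\{i\}$ are dependent near $x$. Lemma 3.1 excludes this.

2. Suppose that CPG holds with the basis $B$ and MFCQ fails. For $i\in E\setminus B$ and $y$ near $x$, the gradient $\nabla f_i(y)$ is a combination of those indexed by $B\cup\mathcal J_+$. At most $q\le n$ gradients are involved, so Lemma 3.1 applies again.

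3. Since $c\ge1$ and $k\le a-1$, formulas (6) and (9) give $\delta\ge T(a)$. The function $T$ is nonincreasing. Indeed, turning one component of $u$ into a component of $v$ raises $\ell$ by one, keeps every monomial of $M$, and adds at least that variable to $M$. Therefore $\delta\ge T(\min\{q-1,n\})$ for every set (8).

4. Suppose that CCP holds and CPG fails. Then CRSC fails, so the jet lies in a set (8). We go through the possibilities.

- If $\ell\ge1$, then $\delta\ge T(n-1)=4n+2+\binom n2\ge2n+3$.
- If $\ell=0$ and $c\ge2$, then $\delta\ge2T(n)=2n+4$.
- If $\ell=0$ and $c=1$, then $b\ge2$ by Lemma 2.4. Formula (6) gives $|M|=2n+2$ for $b=2$, and a larger value for $b\ge3$. Thus $\delta\ge2n+3$ unless $b=|\mathcal J_+|=2$.

In the remaining case $\delta=2n+2$, and Lemma 2.4 adds the equation $\det H_1\det H_2=0$. This is a polynomial equation in the cubic coefficients of $g$, which are free coordinates on (8). It is nontrivial, since both $H_j$ are positive definite for the cubic

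$$(z_1+z_2)\|u\|^2+z_1^3+z_2^3+(z_1+z_2)^3.$$

In all cases the jet lies in a finite union of submanifolds of codimension at least $n+(2n+3)$. □

**Corollary 3.3.** *In a generic family with $q\ge2$ constraints and at most $2n+2$ parameters, every feasible point that violates CPG is AKKT but not KKT for some linear objective.*

## 4 Families that attain the bounds

Both constructions rest on the persistence of a nonsingular zero. Let $f$ be an $r$-parameter family, and let $\Psi$ be a smooth map into $\mathbb R^{n+r}$ defined near $j^6f(0,0)$. Suppose that $\Psi\circ j^6f$ vanishes at the origin and has a nonsingular Jacobian there.

If $\tilde f$ is close enough to $f$ in the $C^7$ norm on the unit ball, the inverse function theorem gives a zero $(\tilde x,\tilde t)$ of $\Psi\circ j^6\tilde f$ near the origin. Moreover, $j^6\tilde f(\tilde x,\tilde t)$ is as close to $j^6f(0,0)$ as we wish. These $\tilde f$ form a Whitney neighborhood of $f$. The conclusion extends to any larger number of parameters: let $f$ be independent of the additional ones and set them to zero.

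The first family is modeled on the cubic cusp that separates CPG from CRSC in [3]. The added terms make the relevant derivative positive in a way that survives perturbation.

**Theorem 4.1.** *Let $p\ge2$, $m\le n-1$, $a=\min\{q-1,n\}$ and $r\ge T(a)$. There is a nonempty open set of $r$-parameter families, each having a nonisolated feasible point where CCP holds and MFCQ fails. At this point CPG holds if $q\ge n+1$ and fails if $q\le n$.*

*Proof.* Put $k=a-1\ge m$ and $\ell=n-a$, and write $y=(u,z,v)\in\mathbb R^k\times\mathbb R\times\mathbb R^\ell$. Let $M=M(k,1,\ell)$ and $M_0=\{zv_j^3\mid j=1,\dots,\ell\}\subset M$. Consider the constraints

$$u_i=0\ \ (i\le m),\qquad u_i\le0\ \ (m<i\le k),\qquad z\le0,\qquad g(y,t)\le0, \tag{10}$$

where

$$
g(y,t)=-\sum_{i=1}^ku_i+z\Big(\|u\|^2+z^2+\sum_{j=1}^\ell v_j^4\Big)+\sum_{\alpha\in M\setminus M_0}t_\alpha\,\alpha(y).
$$

The other $q-a-1$ constraints are $-1\le0$. The number of parameters is $|M|-\ell=T(a)$.

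*Persistence.* Let $\Psi$ consist of the values of the constraints $u,z$ and the coefficients $\theta_{g,\alpha}$, $\alpha\in M$. For this family $\chi$ is the identity, so the $\theta_{g,\alpha}$ are ordinary Taylor coefficients of $g$. The map $\Psi\circ j^6f$ vanishes at the origin. Among its components are $u$, $z$ and, for $\alpha=zv_j^3$, the function $4v_j$. The remaining components equal $t_\alpha$ when $y=0$. Hence its Jacobian is nonsingular.

Take a nearby family and pass to adapted coordinates at the corresponding zero. The active constraints again have the form (10), with a function $\tilde g$ whose Taylor series is

$$\psi(u)+g_6(u,z,v)+(\text{terms of weight at least }7).$$

Here $\psi$ has degree at most two, $\psi(0)=0$, and all components of $\nabla\psi(0)$ are negative. The polynomial $g_6$ is homogeneous of weight six and close to $z\rho^4$, where

$$\rho=\Big(\|u\|^2+z^2+\sum_jv_j^4\Big)^{1/4}.$$

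A monomial of weight $\omega$ is bounded by $\rho^\omega$, and $\|y\|=O(\rho)$. Since $\partial(z\rho^4)/\partial z\ge\rho^4$, Taylor's formula gives, near $0$,

$$\partial\tilde g/\partial z\ge\tfrac12\rho^4,\qquad \|\nabla_v\tilde g\|\le\Gamma\rho^5 \tag{11}$$

for some constant $\Gamma$.

*The constraint qualifications.* We have $\nabla\tilde g(0)=(\nabla\psi(0),0,0)$, so $K(0)=\mathbb R^k\times\mathbb R_+\times\{0\}$. The set $E$ consists of the $k+1$ constraints $u_i$ and $\tilde g$, and MFCQ fails. By (11), the points $(0,z,0)$ with small $z<0$ are feasible, so the origin is not isolated.

Let $\xi=(\xi_u,\xi_z,\xi_v)\in K(y)$, and let $\mu\ge0$ be the coefficient of $\nabla\tilde g(y)$ in a representation of $\xi$. By (11),

$$\xi_z\ge\tfrac12\mu\rho^4\ge0,\qquad \|\xi_v\|\le\mu\Gamma\rho^5\le2\Gamma\rho\,\xi_z.$$

Every limit of such vectors as $y\to0$ lies in $K(0)$. This proves CCP.

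If $q\ge n+1$, then $\ell=0$, and $\partial\tilde g/\partial z\ge0$ gives CPG. If $q\le n$, then $\ell\ge1$. In this case CPG would make the active gradients dependent near $0$, which means $\nabla_v\tilde g\equiv0$. This is impossible, because the coefficient of $zv_1^4$ is close to $1$. □

In the second family one partial derivative has the wrong sign along a ray, while another dominates it everywhere.

**Theorem 4.2.** *Let $q\ge n+1$, $m\le n-2$ and $r\ge2n+3$. There is a nonempty open set of $r$-parameter families that exhibit CCP without CPG.*

*Proof.* Put $k=n-2$, $y=(u,z)\in\mathbb R^k\times\mathbb R^2$ and $M=M(k,2,0)$. Take the constraints (10), completed by constraints $-1\le0$, with

$$
g(y,t,\tau)=-\sum_{i=1}^ku_i+(z_1+z_2)\|u\|^2+\frac{(z_1+z_2)^3+z_2^3+\tau z_1^3}{3}+\frac{z_1^4}{4}+\sum_{\alpha\in M}t_\alpha\,\alpha(y).
$$

There are $|M|+1=2n+3$ parameters. For $t=0$,

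$$
\frac{\partial g}{\partial z_1}=\|u\|^2+(z_1+z_2)^2+\tau z_1^2+z_1^3,\qquad
\frac{\partial g}{\partial z_2}=\|u\|^2+(z_1+z_2)^2+z_2^2.
$$

*Persistence.* Let $\Psi$ consist of the values of $u,z$, the coefficients $\theta_{g,\alpha}$ for $\alpha\in M$, and $\det H_1$. The first $n$ components of $\Psi\circ j^6f$ are $y$. At $y=0$ the others are $t$ and $2^n\tau$. So the origin is a nonsingular zero.

Take a nearby family and adapted coordinates at the corresponding zero. The functions $\partial\tilde g/\partial z_j$ have no constant or linear terms, and $H_2$ is positive definite. The matrix $H_1$ is singular. It is also close to a positive semidefinite matrix whose kernel is spanned by $e=(0,-1,1)$. Hence $H_1$ has $n-1$ positive eigenvalues and a null vector $\tilde e$ close to $e$. The cubic part of $\partial\tilde g/\partial z_1$ is close to $z_1^3$, so it is negative at $\tilde e$.

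Consequently there are $\gamma,\Gamma>0$ such that, for small $y$ and small $s>0$,

$$
\frac{\partial\tilde g}{\partial z_2}(y)\ge\gamma\|y\|^2,\qquad
\frac{\partial\tilde g}{\partial z_1}(y)\ge-\Gamma\|y\|^3,\qquad
\frac{\partial\tilde g}{\partial z_1}(s\tilde e)<0. \tag{12}
$$

*The constraint qualifications.* As before, $E$ consists of the constraints $u_i$ and $\tilde g$, and $K(0)=\mathbb R^k\times\mathbb R^2_+$. The points $(0,0,z_2)$ with small $z_2<0$ are feasible. By (12), every $\xi\in K(y)$ satisfies

$$\xi_{z_2}\ge0,\qquad \xi_{z_1}\ge-(\Gamma/\gamma)\|y\|\,\xi_{z_2}.$$

This proves CCP.

It remains to rule out CPG for every choice of basis. The $n+1$ active gradients at $y$ span $\mathbb R^n$, so up to scale they satisfy a single linear relation:

$$
\nabla\tilde g+\sum_{i=1}^k\Big(-\frac{\partial\tilde g}{\partial u_i}\Big)\nabla u_i
=\frac{\partial\tilde g}{\partial z_1}\nabla z_1+\frac{\partial\tilde g}{\partial z_2}\nabla z_2. \tag{13}
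$$

Near $0$, all coefficients on the left are positive. Every basis has the form $B=E\setminus\{j\}$. CPG with this basis would give, at every $y$ near $0$, a relation

$$\nabla f_j-\sum_{i\in B}\lambda_i\nabla f_i=\mu_1\nabla z_1+\mu_2\nabla z_2,\qquad \mu\ge0.$$

This must be a positive multiple of (13). Then $\partial\tilde g/\partial z_1\ge0$ near $0$, contradicting (12). □

**Theorem 4.3.** *If $p\ge2$ and $m\le n-2$, the thresholds are those of Table 1.*

*Proof.* Since $T(n)=n+2$, the lower bounds follow from Theorem 3.2 and the implications CRSC $\Rightarrow$ CPG $\Rightarrow$ CCP. Theorem 4.2 attains the entry $2n+3$, and Theorem 4.1 attains all other finite entries. □

## 5 Applications to quadratic constraints

### 5.1 Error bound

Let

$$\operatorname{res}(y)=\max\{0;\ |f_i(y)|,\ i\le m;\ f_j(y),\ j>m\}.$$

An *error bound* holds at $x\in F$ if there is $\kappa>0$ with $\operatorname{dist}(y,F)\le\kappa\operatorname{res}(y)$ for all $y$ near $x$. Robinson [13] proved that MFCQ implies an error bound for $C^1$ constraints.

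A quadratic map takes equal values at $x+d$ and $x-d$ whenever $d$ is in the kernel of its derivative at $x$. This observation underlies the short proof of Wang's theorem on the Jacobian conjecture in degree two; see [6]. We combine it with the monotonicity of Lemma 2.2.

**Theorem 5.1.** *Suppose that CCP holds at $x\in F$ and that the functions $f_i$, $i\in\mathcal I\cup\mathcal J_-$, are polynomials of degree at most two. The other constraints need only be $C^1$. Let $B$ be any basis. Then, in a neighborhood of $x$:*

1. *all $f_i$, $i\in\mathcal I\cup\mathcal J_-$, vanish on the manifold $\{f_B=0\}$;*
2. *$F$ coincides with $\{y\mid f_B(y)=0,\ f_j(y)\le0,\ j\in\mathcal J_+\}$, and this description satisfies MFCQ at $x$;*
3. *the original constraints satisfy an error bound.*

*Proof.* Translate $x$ to the origin. Take $u=f_B(y)$, and let $w$ be the orthogonal projection of $y$ on $S^\perp$. These are analytic local coordinates. We let them range over a product $V\times W$ of small open balls centered at $0$.

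Item 1 is trivial if $k=n$. Otherwise let $g$ be one of the functions of Lemma 2.2, and let $d\in S^\perp$ satisfy (2). The function $g$ is analytic in $(u,w)$. By (4), after shrinking $V\times W$, there is $\varepsilon>0$ such that

$$(d+\omega)'\nabla_wg\ge0\ \text{ on }V\times W\quad\text{whenever }\omega\in S^\perp,\ \|\omega\|<\varepsilon. \tag{14}$$

For small $s>0$ consider the points $sd$ and $-sd$ of the original space. Each $f_i$, $i\in E$, is quadratic and satisfies $\nabla f_i(0)'d=0$. Hence $f_i(sd)=f_i(-sd)$. The two points therefore have coordinates $(u_s,sd)$ and $(u_s,-sd)$ with the same $u_s$, and

$$g(u_s,-sd)=g(u_s,sd).$$

For $\|\omega\|<\varepsilon$, the segments from $-sd$ to $s\omega$ and from $s\omega$ to $sd$ have directions $d+\omega$ and $d-\omega$. By (14),

$$g(u_s,-sd)\le g(u_s,s\omega)\le g(u_s,sd).$$

Thus $g(u_s,\cdot)$ is constant on an open ball. By analyticity it is constant on all of $W$. Letting $s\to0$, we find that $g(0,\cdot)$ is constant on $W$, and hence zero. Every $f_i$, $i\in E\setminus B$, is a linear combination of the functions $g$. This proves item 1.

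By item 1 and the mean value theorem,

$$f_i(u,w)=\nabla_uf_i(0)'u+o(\|u\|)\quad\text{as }(u,w)\to0,\qquad i\in E.$$

Since $S=\operatorname{span}_+(\mathcal I,\mathcal J_-;x)$, the positively homogeneous function

$$u\mapsto\max\{0;\ |\nabla_uf_i(0)'u|,\ i\in\mathcal I;\ \nabla_uf_j(0)'u,\ j\in\mathcal J_-\}$$

is positive for $u\ne0$. It follows that, for some $\kappa_1>0$ and all $y$ near $x$,

$$\|f_B(y)\|\le\kappa_1\operatorname{res}(y). \tag{15}$$

In particular, feasible points near $x$ satisfy $f_B=0$. Together with item 1, this gives the description in item 2. It satisfies MFCQ by item 2 of Lemma 2.1.

Robinson's theorem now bounds $\operatorname{dist}(y,F)$ by a multiple of the residual of the new description. By (15), that residual is at most a multiple of $\operatorname{res}(y)$. □

The theorem covers quadratic systems that violate CRSC, its constrained version, and quasinormality. In $\mathbb R^2$, consider at the origin the inequalities given by

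$$f_1=y_2(1-y_1),\qquad f_2=y_2^2-f_1,\qquad f_3=y_2^2,\qquad f_4=y_1.$$

Here $\mathcal J_-=\{1,2,3\}$. With $u=f_1$ and $z=y_1$ we get

$$\partial f_2/\partial z=\partial f_3/\partial z=2u^2/(1-z)^3\ge0,$$

so CPG holds and CRSC fails. Quasinormality fails because $\nabla f_3(0)=0$ while $f_3$ takes positive values arbitrarily near $0$. When CRSC fails and there are no equalities, constrained CRSC [1; 2, Definition 3.3] requires a nonempty subset of $\mathcal J_-$ of locally constant rank whose gradients at $x$ positively span a subspace. The candidates are $\{3\}$, $\{1,2\}$ and $\{1,2,3\}$, and none has constant rank.

### 5.2 Sharpness of the assumptions

Degree two cannot be replaced by degree three. As shown in [3, Section 5.1], the system

$$y_1^3-y_2\le0,\qquad y_1^3+y_2\le0,\qquad y_1\le0,\qquad y_2^3\le0$$

satisfies CPG at the origin and has no error bound there.

**Corollary 5.2.** *The least degree of a polynomial system that satisfies CPG at a feasible point without an error bound there is three. The same holds for CCP.*

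Nor can CCP be replaced by the weaker CAKKT-regularity of [5], which implies Abadie's CQ. That condition requires the conclusion of CCP only for sequences $\xi^\nu=\sum_i\mu_i^\nu\nabla f_i(y^\nu)$ with $\sum_i|\mu^\nu_if_i(y^\nu)|\to0$. In $\mathbb R^3$, consider at the origin the quadratic inequalities given by

$$f_1=y_1-y_3^2,\qquad f_2=y_2,\qquad f_3=y_1y_3-f_1-f_2,\qquad f_4=y_3,\qquad f_5=y_2^2.$$

In the coordinates $(u_1,u_2,z)=(f_1,f_2,f_4)$ we have

$$f_3=z^3-(1-z)u_1-u_2,\qquad K(0)=\mathbb R^2\times\mathbb R_+.$$

Take a convergent sequence $\xi^\nu$ as above and drop the superscript. Its first component $\mu_1-(1-z)\mu_3$ is bounded, and $\mu_1u_1\to0$. Hence $\mu_3u_1\to0$. Its last component is $\mu_3(3z^2+u_1)+\mu_4\ge\mu_3u_1$, so the limit lies in $K(0)$. The system is therefore CAKKT-regular.

On the other hand, the point $(u_1,u_2,z)=(0,-s^3,-s)$, $s>0$, has residual $s^6$. Its distance to $F\subset\{y_2=0\}$ is at least $s^3$, so there is no error bound.

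### 5.3 Consequences for feasible and interior point methods

In [3, Section 5.2], the gain from CPG for these methods is illustrated by two kinds of sets. In the first, MFCQ fails at a single point. In the second, it fails at a limit of strictly feasible points, although the equality gradients are independent. Under CCP, neither situation can occur at a nonisolated point of a quadratic system.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1:*

1. *if MFCQ fails at $x$, it fails at every feasible point near $x$;*
2. *if $x$ is a limit of feasible points that satisfy all inequalities strictly, then CRSC holds at $x$, and so does MFCQ if the equality gradients are independent.*

*Proof.* Suppose that MFCQ fails at $x$, so that $c\ge1$. Let $g$ be one of the functions of Lemma 2.2. At a feasible point $y$ near $x$, Theorem 5.1 shows that all constraints in $E$ are active and that $\nabla_wg(y)=0$. Then (5) is a nontrivial relation with positive coefficients on $\mathcal J_-$, so MFCQ fails at $y$.

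In the second case, Theorem 5.1 forces $\mathcal J_-=\emptyset$. The conclusions follow from Lemmas 2.2 and 2.1. □

Since MFCQ is an open condition on $F$, we obtain a global statement. If a quadratic system satisfies CCP at every point of a connected feasible set, then MFCQ holds either everywhere or nowhere on that set.

## 6 Conclusion

Cone continuity makes certain combinations of the constraints monotone, and this restricts their Taylor series. As a result, no condition that turns AKKT into KKT for all objectives improves on CPG in generic smooth families with at most $2n+2$ parameters. The bound is exact when $q\ge n+1$ and $m\le n-2$. For quadratic constraints, the same monotonicity turns the inequalities in $\mathcal J_-$ into local equalities and yields an error bound.

We have not determined the threshold of CCP without CPG when $m=n-1$. Theorem 3.2 still gives a lower bound there, but the family of Theorem 4.2 is not available. It would also be of interest to find the number of parameters at which CPG first holds persistently without an error bound.
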